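\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Concave majorant description of Hawkes processes\\ with a $1/t$ kernel and their scaling limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional marked Hawkes processes whose kernel satisfies $0\le\phi(t)\le a/t$, the shape that Bacry and Muzy measured on trading data. We show that the integral of $\phi$ over the duration between two events is approximated, realization by realization, by a truncated slope of the least concave majorant of a random walk. The mean square error is at most $\pi^2a^2/6$ plus an explicit baseline term, for every sample size and every branching ratio, and the constant is optimal. We then let $a\to0$ and the number $K$ of events tend to infinity, with independent marks of mean one. If $a\log K\to0$, then at subcritical resolutions where the baseline is negligible, the law of the inter-event times is the kernel itself and the observed bursts are the hidden causal families. For marks with finite variance, or with a Pareto tail of index in $(1,2)$, we obtain the scaling limits of the durations. For the kernel $a/(t+t_0)$, possibly truncated, with supercritical mass and a small baseline, there are three regimes and none involves a tuned parameter. With finite variance, they are the Brownian concave majorant for $K\ll a^{-2}$, a logarithmic Volterra equation for $K$ of order $a^{-2}$, and exponential growth beyond.
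\end{abstract}

\section{Introduction}
In a Hawkes process \cite{H71}, each event raises the rate of later events by an amount $\phi(t)$ that depends on the lag $t$. Bacry and Muzy \cite{BM} proved that the kernel $\phi$ is determined by the second order statistics, and turned this into a non-parametric estimator. On two futures contracts they found $\phi(t)\simeq a/t$ with $a\simeq0.05$, a law that they followed over five decades on one of them. Similar exponents are reported in \cite{HBB}, and $1/t$ is also the original form of Omori's law for aftershocks \cite{O88}.

What kind of process does such a kernel produce? The usual scaling theory deals with kernels that have a finite mean delay \cite{JR15} or a tail $t^{-p}$ with $p>1$ \cite{JR16,JuR}, and it tunes the branching ratio $\|\phi\|=\int\phi$ to the critical value $1$. As $p$ decreases to $1$, the limit degenerates into an inverse Gaussian jump process \cite{AAR}; see \cite{WXZ} for such limits obtained directly from Hawkes processes. Every cluster is then reduced to one instant. The difficulty is that $a/t$ gives the same mass to all decades, so that a single time unit reveals almost nothing of the structure of a cluster.

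In this paper we describe all time scales at once. The main result, Theorem \ref{th:main}, is a deterministic inequality. It compares the durations between events with the slopes of the least concave majorant of the Poisson clock that drives the process. It assumes neither stationarity nor $\|\phi\|<1$, the marks are arbitrary, and its constant cannot be improved.

We draw two groups of consequences, in the limit $a\to0$ and for independent marks. The first concerns a typical event among the first $K$, where $K\to\infty$ and $a\log K\to0$. At subcritical resolutions where the baseline is negligible, the kernel can be read on the histogram of the inter-event times, and the hidden causal families are recovered by cutting the sample at its long gaps. The second is a scaling theory for the exponent $1$, under a variance or tail condition on the marks. For a supercritical $1/t$ kernel and a small baseline, the limits depend neither on the branching ratio nor on the baseline. Critical behavior thus appears without any tuning, and we find for how many events it lasts.

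Section \ref{sec:main} sets up the framework and states the inequality. Section \ref{sec:micro} deals with inter-event times and bursts, and Section \ref{sec:scal} with scaling limits. Earlier work is discussed in Section \ref{sec:link}, and financial and seismic models in Section \ref{sec:appl}. Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Marked Hawkes processes and the concave majorant of their clock}
\label{sec:main}

\subsection{The framework}
We consider events $0<T_1<T_2<\cdots$ with marks $\xi_i>0$ and intensity
\begin{equation}
\lambda_t=\mu(t)+\sum_{T_i<t}\xi_i\,\phi(t-T_i),\qquad t>0 .
\end{equation}
Here $\xi_i$ stands for the value taken by the mark function of \cite{BM}. The baseline satisfies $0<\mu\le\mu(t)\le\bar\mu<\infty$. The kernel is non-negative, and
\[
m(t)=\int_0^t\phi(u)\,du
\]
is finite for all $t$. The branching ratio $\|\phi\|=m(\infty)$ may be infinite. Our main hypothesis is
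\begin{itemize}
\item[(H)] $t\,\phi(t)\le a$ for all $t>0$.
\end{itemize}
It implies that $0\le m(t)-m(s)\le a\log(t/s)$ for $0<s\le t$. The reference example is
\begin{equation}
\label{omori}
\phi(t)=\frac{a}{t+t_0}\,1_{\{t<t_1\}},\qquad t_0>0,\quad 0<t_1\le\infty .
\end{equation}

Let $A(t)=\int_0^t\mu(s)ds$, and let $\Gamma_k$ be the integrated intensity at the $k$th event:
\begin{equation}
\label{clock}
A(T_k)+\sum_{i<k}\xi_i\,m(T_k-T_i)=\Gamma_k .
\end{equation}
By the time-rescaling theorem \cite{DVJ}, $\Gamma_k=E_1+\dots+E_k$, where the $E_j$ are independent standard exponential variables. In \cite{BM} this serves as a goodness-of-fit test. We use it as a construction: given the baseline, the marks and an independent clock $(\Gamma_k)$, equation \eqref{clock} determines $T_1,T_2,\dots$ one after the other.

Set $\Xi_j=\sum_{i<j}\xi_i$, so that $\Xi_1=0$. For $1\le i<k$, let $\sigma_{ik}$ be the slope, between $\Xi_i$ and $\Xi_{i+1}$, of the least concave majorant of the points $(\Xi_j,\Gamma_j)$, $1\le j\le k$. The classical formula of isotonic regression \cite{RWD} reads
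\begin{equation}
\label{maxmin}
\sigma_{ik}=\max_{i<l\le k}\ \min_{1\le j\le i}\ \frac{\Gamma_l-\Gamma_j}{\Xi_l-\Xi_j}.
\end{equation}
These slopes depend neither on the kernel nor on the baseline.

\subsection{Description of the durations through a concave majorant}
Fix $k\ge2$. With $T_0=0$, let $u_i=T_k-T_i$ and $M_i=m(u_i)$ for $0\le i\le k$. Define
\[
C_j=A(T_k)+\sum_{1\le i<j}\xi_iM_i,\qquad 1\le j\le k .
\]
The $M_i$ are non-increasing, so $C_j$ is a concave function of $\Xi_j$. Subtracting \eqref{clock} at index $j$ gives
\begin{equation}
\label{defect}
D_j:=C_j-\Gamma_j=A(T_k)-A(T_j)+\sum_{1\le i<j}\xi_i\big[m(u_i)-m(u_i-u_j)\big].
\end{equation}
Thus $D_j\ge0$ and $D_k=0$, which proves the following.

\begin{proposition}
\label{pr:maj}
For any kernel, the numbers $m(T_k-T_i)$, $1\le i<k$, are the slopes of a concave majorant of the points $(\Xi_j,\Gamma_j)_{j\le k}$ that passes through the last point.
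\end{proposition}

Under (H), this majorant is nearly the least one, except that the baseline removes the largest slopes. The next theorem is proved in Appendix \ref{app:main}. We write $x\wedge y=\min(x,y)$.

\begin{theorem}
\label{th:main}
The following bounds hold for every realization and every $k\ge2$.

(i) For any kernel, with $d(t)=m(t)^2-\int_0^t\phi(u)m(t-u)du$,
\begin{equation}
\label{L2gen}
\sum_{i=1}^{k-1}\xi_i\Big(m(T_k-T_i)-\sigma_{ik}\wedge m(T_k)\Big)^2\le\sum_{i=1}^{k-1}\xi_i\,d(T_k-T_i)+\bar\mu\int_0^{T_k}u\phi(u)\,du .
\end{equation}
In particular, under (H),
\begin{equation}
\label{L2}
\sum_{i=1}^{k-1}\xi_i\Big(m(T_k-T_i)-\sigma_{ik}\wedge m(T_k)\Big)^2\le\frac{\pi^2}{6}\,a^2\,\Xi_k+a\bar\mu T_k .
\end{equation}

(ii) Under (H), for each $1\le i<k$,
\begin{equation}
\label{sup}
\big|m(T_k-T_i)-\sigma_{ik}\wedge m(1/\mu)\big|\le10\,a\log R,\qquad
R=\max\Big(e,\,k,\,\Gamma_k,\,\Xi_k,\,\frac1{\xi_i},\,\frac1a,\,\frac{\bar\mu}{\mu}\Big).
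\end{equation}
\end{theorem}

\begin{remark}
The proof uses only \eqref{clock}, so the marks may depend on the past in any way. For instance, the theorem applies to the pooled events of a multivariate process with kernels $c^{ij}\phi(t)$, $c^{ij}\ge0$. The mark of an event of type $j$ is then $\sum_ic^{ij}$, assumed positive.
\end{remark}

\section{Inter-event times, bursts and non-parametric estimation}
\label{sec:micro}
From now on the marks are independent, with a fixed law of mean $1$. The marks, the clock and the (possibly random) baseline are mutually independent, and $\mu$ is deterministic. Limits are taken along a sequence of processes satisfying (H), with $a\to0$ and with a number of events $K\to\infty$. The kernel and the baseline may vary along the sequence.

Fix a resolution $r>0$. The \emph{bursts} are the blocks obtained by cutting $\{1,\dots,K\}$ at each $k$ such that $T_k-T_{k-1}>r$. They are observed.

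The process also has a hidden genealogy \cite{HO}, in which event $k$ is a child of event $i$ with probability $\xi_i\phi(T_k-T_i)/\lambda_{T_k}$. The \emph{families} are the connected components of $\{1,\dots,K\}$ for the parent--child links whose delay is at most $r$.

For $0<w<1$, let $Z_w$ be the total progeny of a Galton--Watson tree whose offspring law is Poisson with random mean $w\xi_1$. Its mean is $1/(1-w)$. Without marks, it has the Borel law $P(Z_w=b)=e^{-wb}(wb)^{b-1}/b!$. Let $F_K(r)$ be the fraction of the gaps $T_k-T_{k-1}$, $2\le k\le K$, that are at most $r$. The following is proved in Appendix \ref{app:micro}.

\begin{theorem}
\label{th:micro}
Assume that $a\log K\to0$ and that $a\log(\bar\mu/\mu)\to0$ in probability. Let $r$ be such that $m(r)\to w\in(0,1)$, with $w<\liminf m(1/\mu)$. Then, in probability:
\begin{itemize}
\item[(i)] $F_K(r)\to w$;
\item[(ii)] for each $b\ge1$, the proportion of bursts of size $b$ tends to $P(Z_w=b)$;
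\item[(iii)] the proportion of events whose burst is exactly their family tends to $1$.
\end{itemize}
\end{theorem}

Since $F_K$ and $m$ are monotone, (i) applied to a fine grid of values of $w$ gives:

\begin{cor}
\label{cor:soc}
If $a\log K\to0$, $a\log(\bar\mu/\mu)\to0$ in probability and $\liminf m(1/\mu)\ge1$, then
\[
\sup_{r>0}\big|F_K(r)-m(r)\wedge1\big|\to0\quad\text{in probability.}
\]
\end{cor}

In this case the law of the gaps is the kernel, cut at the lag where its mass reaches $1$. This is so whether $\|\phi\|$ equals $1.1$ or $\infty$.

\begin{remark}
Theorem \ref{th:micro} covers the stationary process with constant baseline $\mu$, provided that $\phi$ is non-increasing, $\|\phi\|<1$ and $a\log(1-\|\phi\|)\to0$. Indeed, we may include in $\mu(t)$ the excitation due to the events before time $0$. Then $\mu(t)\le\bar\mu:=\lambda_0$ and $E(\bar\mu/\mu)=1/(1-\|\phi\|)$, so Markov's inequality gives the condition on $\bar\mu$.
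\end{remark}

\section{Scaling limits}
\label{sec:scal}

\subsection{The scaling framework}
In this section the baseline is the constant $\mu$. We set $k(x)=1+\lfloor Kx\rfloor$ and make one of two assumptions on the marks:
\begin{itemize}
\item $E(\xi_1^2)<\infty$. We then put $\eps=\sqrt{E(\xi_1^2)/K}$ and $\beta=2$.
\item $P(\xi_1>x)\sim cx^{-\beta}$ with $c>0$ and $1<\beta<2$. We then put $\eps=K^{1/\beta-1}$.
\end{itemize}
By the functional limit theorem for random walks, in Skorokhod's $J_1$ topology,
\begin{equation}
\label{donsker}
\frac{\Gamma_{k(x)}-\Xi_{k(x)}}{K\eps}\ \Longrightarrow\ B(x).
\end{equation}
Here $B$ is a standard Brownian motion in the first case, and a centered $\beta$-stable L\'evy process without upward jumps in the second. For $0<y<x$, let $\sigma(y,x)$ be the slope at $y$ of the least concave majorant of $B$ on $[0,x]$, and let
\[
S_x(\theta)=\sup_{0\le s<x}\big(B(s)-\theta s\big),\qquad S_x(\infty)=0 .
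\]
The regime is decided by the ratio $a/\eps$. With finite variance, it is proportional to $a\sqrt K$.

\subsection{The critical regime}
The next theorem is proved in Appendix \ref{app:crit}.

\begin{theorem}
\label{th:crit}
Assume that $a/\eps\to0$ and that $\big(m(K\eps/\mu)-1\big)/\eps\to\theta_*\in(-\infty,\infty]$. Then, jointly and in the sense of finite-dimensional distributions in $0<y<x$,
\[
\frac{m(T_{k(x)}-T_{k(y)})-1}{\eps}\ \Longrightarrow\ \sigma(y,x)\wedge\theta_*,\qquad
\frac{\mu\,T_{k(x)}}{K\eps}\ \Longrightarrow\ S_x(\theta_*).
\]
\end{theorem}

A finite $\theta_*$ arises for nearly unstable processes. For Brownian $B$ and $\theta_*<0$, the inverse of $x\mapsto S_x(\theta_*)$ is the inverse Gaussian process mentioned in the introduction, and the first limit describes the inside of its jumps. If instead $\liminf m(1/\mu)>1$, then $\theta_*=\infty$ and no parameter of the kernel or of the baseline is left.

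Pitman and Uribe Bravo \cite{PUB} proved that, for a L\'evy process with continuous marginals, the concave majorant on $[0,x]$ is piecewise linear. The lengths and increments of its faces are distributed, up to order, as those of the process over an independent uniform stick-breaking partition of $[0,x]$. In particular the slopes are distinct and $P(\sigma(y,x)=\theta)=0$. Now $\sigma(y,x)<\theta$ means that $B(s)-\theta s$ reaches its supremum over $[0,x]$ only before $y$. Theorem \ref{th:crit} and the monotonicity of durations therefore give:

\begin{cor}
\label{cor:coal}
Assume the hypotheses of Theorem \ref{th:crit}.

(i) For $\theta<\theta_*$, choose $r_\theta$ with $m(r_\theta)=1+\theta\eps$. Jointly for finitely many $(y,x,\theta)$, the indicator of $T_{k(x)}-T_{k(y)}\le r_\theta$ converges in law to the indicator that $y$ and $x$ lie in the same excursion interval of $B(s)-\theta s$ below its running supremum.

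(ii) If $\theta_*=\infty$, the empirical law of $\big(m(T_K-T_i)-1\big)/\eps$, $1\le i<K$, converges in law to a purely atomic random measure. Its ranked masses follow the Poisson--Dirichlet law with parameter $1$, whatever the value of $\beta$.
\end{cor}

For Brownian $B$, the nested intervals in (i) are those of Bertoin's construction \cite{Be} of the standard additive coalescent \cite{AP}. Coarsening the time resolution thus plays the role of running this coalescent.

\subsection{The crossover and the growth regime}
When $a/\eps$ no longer vanishes, the shape of the kernel near the critical lag matters. We assume that there are time units $t_*$ such that
\begin{equation}
\label{shape}
\ell_a(s):=\frac{m(t_*s)-1}{a}\to\ell(s)\in\mathbb R\quad(s>0),\qquad \ell(0+)=-\infty,\qquad \frac{\mu t_*}{Ka}\to\nu\in[0,\infty).
\end{equation}
For the kernel \eqref{omori} with $\liminf\|\phi\|>1$, the choice $t_*=t_0(e^{1/a}-1)$ gives $\ell=\log$. If $\|\phi\|=1+\theta a$, the choice $t_*=t_1$ gives $\ell(s)=\theta+\log(s\wedge1)$.

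Rescaling \eqref{clock} leads to the following equation for an increasing function $\tau$, where the integral is required to converge absolutely:
\begin{equation}
\label{volterra}
\nu\,\tau(x)+\int_0^x\ell\big(\tau(x)-\tau(y)\big)\,dy=B(x-),\qquad x>0 .
\end{equation}
The next theorem is proved in Appendix \ref{app:cross}.

\begin{theorem}
\label{th:cross}
Assume \eqref{shape}. Assume either that $a/\eps\to1$, with $B$ as in \eqref{donsker}, or that $a/\eps\to\infty$, in which case $B$ is replaced by $0$.

(i) If $\nu>0$, then for almost every path $B$, \eqref{volterra} has exactly one continuous, strictly increasing solution $\tau^\nu$ with $\tau^\nu(0)=0$. Moreover $T_{k(x)}/t_*\Rightarrow\tau^\nu(x)$, locally uniformly in $x\ge0$.

(ii) Let $\nu=0$ and $\ell=\log$, and let the kernels be non-increasing. Then $\tau^0(x)=\lim_{v\downarrow0}(\tau^v(x)-\tau^v(1))$ exists for $x>0$, and it is a continuous, strictly increasing solution of \eqref{volterra}. Moreover
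\[
\frac{T_{k(x)}-T_{k(1)}}{t_*}\ \Longrightarrow\ \tau^0(x),
\]
locally uniformly in $x>0$. If $a/\eps\to\infty$, then $\tau^0(x)=e^{\gamma}\log x$, where $\gamma$ is Euler's constant.

(iii) Let $a/\eps\to1$. In both cases, the limiting distribution of the events in time, namely the image of Lebesgue measure by $\tau^\nu$, almost surely has no atom and is carried by a set of Hausdorff dimension zero.
\end{theorem}

Any other positive finite limit of $a/\eps$ is reduced to $1$ by multiplying $K$ by a constant.

For the kernel \eqref{omori}, the single condition $\liminf m(1/\mu)>1$ gives $\theta_*=\infty$ in Theorem \ref{th:crit}. It also gives $\ell=\log$ and $\nu=0$ in Theorem \ref{th:cross}, since $\mu t_*\to0$ and $Ka\to\infty$. All ranges of $K$ are then covered. The last range shows that our earlier bounds are sharp.

\begin{cor}
Consider the kernel \eqref{omori} with $\liminf m(1/\mu)>1$. If $a/\eps\to\infty$, the ratio of the two sides of \eqref{L2} at $k=K$ tends to $1$ in probability. If $a\log K\to c\in(0,1)$, the conclusion of Corollary \ref{cor:soc} fails.
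\end{cor}

\begin{proof}
Divide \eqref{L2} by $Ka^2$. Appendix \ref{app:cross} shows that $\mu T_K/(Ka)\to0$, so the right side tends to $\pi^2/6$. On the left side, the rescaled slopes tend to $0$ because $B=0$. The rescaled durations tend to $\gamma+\log\log(1/y)$, and the rescaled cap, which exceeds all of them, tends to $\infty$. Fatou's lemma gives the lower bound $\int_0^1(\gamma+\log\log(1/y))^2dy=\pi^2/6$.

For the second claim, take $r=t_*/\sqrt K$, so that $m(r)\to1-c/2$. For each $0<y<1$ we have $T_K-T_{k(y)}=O_P(t_*)$, so only $O_P(\sqrt K)$ gaps between $k(y)$ and $K$ exceed $r$. Hence $F_K(r)\to1$.
\end{proof}

\section{Link with other approaches}
\label{sec:link}
The closest earlier work concerns first passage percolation. An unmarked Hawkes cluster is the first passage exploration of the Poisson-weighted infinite tree, with passage times $m^{-1}(\text{weight})$. Eckhoff, Goodman, van der Hofstad and Nardi \cite{EGHN} studied it under strong disorder, the model case being $m(t)=t^{1/s}$ with $s\to\infty$. They coupled any fixed number of initial steps with invasion percolation \cite{AGK}, and located the onset of exponential growth at a volume of order $s^2$, which corresponds to our $a^{-2}$. The emergence of criticality and the size of the crossover therefore go back to them. Links between Prim's order, the additive coalescent and Brownian convex minorants appear in the work of Broutin and Marckert \cite{BrM16,BrM23}. To our knowledge, the inequalities of Theorem \ref{th:main} and the limits of the durations are new.

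The results of \cite{JR15,JR16,JuR,AAR,WXZ} describe the counts in one time unit. Xu \cite{X} gave a general theory of such limits in terms of stochastic Volterra equations, and the convergence in Theorem \ref{th:cross}(i) is of this kind. What we add there is an equation that is solved path by path, and which allows the passage to $\nu=0$. Pathwise equations of time-change type were used for the Heston model by McCrickerd \cite{Mc}.

That short inter-event times inherit the Omori law is familiar in seismology; see the approximate theory in \cite{SS}. Bursts of a Hawkes process at varying resolution were studied as a percolation problem in \cite{NCFMR}. Theorem \ref{th:micro} gives a regime in which their law can be computed and in which they coincide with the causal families. It complements the Wiener--Hopf method of \cite{BM}. The estimator $F_K$ needs no bandwidth and no inversion, but it gives no access to the kernel beyond the lag $1/\mu$.

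\section{Examples of application}
\label{sec:appl}

\subsection{Financial time-series}
The kernel fitted in \cite{BM}, once regularized at short lags, satisfies (H) with $a\simeq0.05$. Inequality \eqref{L2} holds at this value, and its first term corresponds to a root mean square error $\pi a/\sqrt6\simeq0.064$. Our other results are asymptotic, and we do not claim that they are numerically accurate at $a=0.05$.

Two qualitative points follow. First, intraday variations of the baseline enter \eqref{sup} only through $a\log(\bar\mu/\mu)$, so bounded seasonality has no effect on Theorem \ref{th:micro}. Second, the crossover activity of Theorem \ref{th:cross}(iii) differs both from rough volatility models, where the activity has a density, and from the inverse Gaussian model, where it is purely atomic.

\subsection{Earthquake time-series}
In the ETAS model \cite{O88}, $\phi(t)=C(1+t/c)^{-p}$, and an event of magnitude $M$ has a mark proportional to $10^{\kappa M}$. For $p\ge1$, (H) holds with $a=Cc$. Under the Gutenberg--Richter law with exponent $b$, the marks have a Pareto tail of index $b/\kappa$. The driving process $B$ is thus Brownian for $\kappa<b/2$ and stable for $b/2<\kappa<b$. The Poisson--Dirichlet law of Corollary \ref{cor:coal}(ii) is the same in both cases. The untruncated kernel with $p\simeq0.7$ reported in \cite{BM} does not satisfy (H), and only \eqref{L2gen} applies to it.

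\section{Conclusion and prospects}
\label{sec:concl}
When $t\phi(t)$ is uniformly small, the durations of a Hawkes process are governed by the concave majorant of its clock, with an error that we have bounded sharply. As $a\to0$, this yields the laws of gaps and bursts, the recovery of causal families and the scaling limits at exponent $1$, under the hypotheses stated above.

We have not treated matrices of kernels with different shapes, nor inhibition. For $\nu=0$ we have identified the solution of \eqref{volterra} that Hawkes processes select, but we have not shown that it is the only one up to translation.

\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}
We keep the notation of Section \ref{sec:main} and write $\sigma_i=\sigma_{ik}$. For $u\ge0$, let $j(u)$ be the least $j\ge1$ with $u_j\le u$. The indices $1\le p<j(u)$ are those with $u_p>u$. Since $A(T_k)\le\Gamma_k$, \eqref{defect} gives
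\begin{equation}
\label{Du}
D_{j(u)}\le(\bar\mu u)\wedge\Gamma_k+\sum_{p\ge1:\,u_p>u}\xi_p\big[m(u_p)-m(u_p-u)\big].
\end{equation}

\emph{Part (i).} Put $s_0=M_0$ and $s_i=\sigma_i\wedge M_0$ for $1\le i<k$. This sequence is non-increasing. Let
\[
G_j=\Gamma_k-\sum_{j\le i<k}\xi_is_i,\qquad H_j=C_j-G_j,\qquad 1\le j\le k .
\]
We claim that $0\le H_j\le D_j$. The least concave majorant takes the values $L_j=\Gamma_k-\sum_{j\le i<k}\xi_i\sigma_i$. So $G_j\ge L_j\ge\Gamma_j$, which is the upper bound. Let $j_0$ be the first index with $\sigma_{j_0}\le M_0$, or $j_0=k$ if there is none. For $j\ge j_0$ we have $G_j=L_j\le C_j$, by Proposition \ref{pr:maj}. For $j<j_0$,
\[
H_j=H_{j_0}+\sum_{j\le i<j_0}\xi_i(M_0-M_i)\ge0 .
\]
This proves the claim.

Let $e_i=M_i-s_i$. Then $e_0=0$, $H_k=0$ and $H_{i+1}-H_i=\xi_ie_i$ for $1\le i<k$. We sum by parts, as in the variational characterization of isotonic regression \cite{RWD}:
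\[
\sum_{i=1}^{k-1}\xi_ie_i^2=\sum_{j=1}^{k-1}H_j(e_{j-1}-e_j)
\le\sum_{j=1}^{k-1}H_j(M_{j-1}-M_j)
\le\sum_{j=1}^{k-1}D_j\int_{u_j}^{u_{j-1}}\phi(u)\,du .
\]
The last sum is at most $\int_0^{T_k}\phi(u)D_{j(u)}du$. Inserting \eqref{Du} gives \eqref{L2gen}, because $d(t)=\int_0^t\phi(u)[m(t)-m(t-u)]du$. Under (H),
\[
d(t)\le a^2\int_0^1\frac{-\log(1-x)}{x}\,dx=\frac{\pi^2a^2}{6},
\]
and \eqref{L2} follows.

\emph{Part (ii), upper bound.} Since $\mu T_k\le\Gamma_k$, we have $M_i\le m(1/\mu)+a\log R$. Next, choose $l\in(i,k]$ with $T_l-T_{l-1}\ge u_i/k$. For every $j\le i$, \eqref{clock} gives
\[
\Gamma_l-\Gamma_j\ge\sum_{j\le p<l}\xi_p\,m(T_l-T_p)\ge(\Xi_l-\Xi_j)\,m(u_i/k).
\]
By \eqref{maxmin}, $\sigma_i\ge m(u_i/k)\ge M_i-a\log k$. Hence $M_i\le\sigma_i\wedge m(1/\mu)+a\log R$.

\emph{Part (ii), lower bound.} Now let $l$ attain the maximum in \eqref{maxmin}. For $u\ge u_i$ we have $j(u)\le i$, and
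\[
V(u):=\Xi_l-\Xi_{j(u)}=\Xi_l-\Xi_i+\sum_{1\le p<i}\xi_p1_{\{u_p\le u\}}
\]
lies between $\xi_i$ and $\Xi_k$. With $j=j(u)$,
\[
\sigma_iV(u)\le\Gamma_l-\Gamma_j\le C_l-C_j+D_j\le m(u)V(u)+D_j .
\]
By (H) and \eqref{Du}, this yields
\begin{equation}
\label{toint}
(\sigma_i-M_i)V(u)\le aV(u)\log\frac u{u_i}+(\bar\mu u)\wedge\Gamma_k+a\sum_{1\le p<i}\xi_p1_{\{u<u_p\}}\log\frac1{1-u/u_p}.
\end{equation}
We integrate against $u^{-3/2}du$ over $(u_i,\infty)$ and divide by
\[
J=\int_{u_i}^\infty V(u)u^{-3/2}du\ \ge\ 2\xi_iu_i^{-1/2}+2\sum_{1\le p<i}\xi_pu_p^{-1/2}.
\]
The three terms on the right of \eqref{toint} are bounded as follows.
\begin{itemize}
\item Under the probability $J^{-1}V(u)u^{-3/2}du$, the variable $\frac12\log(u/u_i)$ exceeds $y\ge0$ with probability at most $(\Xi_k/\xi_i)e^{-y}$. The first term therefore gives at most $2a(1+\log(\Xi_k/\xi_i))$.
\item We have $\int_0^\infty((\bar\mu u)\wedge\Gamma_k)u^{-3/2}du=4\sqrt{\bar\mu\Gamma_k}$. The second term gives at most $2\sqrt{\bar\mu\Gamma_ku_i}/\xi_i$.
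\item We have $\int_0^1-\log(1-x)\,x^{-3/2}dx=4\log2$. The third term gives at most $2a\log2$.
\end{itemize}
If $\bar\mu\Gamma_ku_i\le a^2\xi_i^2$, we obtain $\sigma_i-M_i\le a(4+2\log2+4\log R)\le10a\log R$. Otherwise $1/(\mu u_i)\le R^6$, so that $m(1/\mu)-M_i\le6a\log R$. In both cases $M_i\ge\sigma_i\wedge m(1/\mu)-10a\log R$. \hfill$\square$

\section{Proof of Theorem \ref{th:micro}}
\label{app:micro}
For $0<v<1$, let $\mathcal R_v=\{k\ge2:\sigma_{k-1,k}>v\}$. By \eqref{maxmin}, these are the strict record times of the walk $\Gamma_j-v\Xi_j$, whose steps $E_{j+1}-v\xi_j$ are independent and identically distributed. Equivalently, $k\in\mathcal R_v$ when customer $k$ finds an empty system in the single server queue with unit Poisson arrivals and service times $v\xi_j$. The spacings of $\mathcal R_v$ are thus the numbers of customers in successive busy periods. They are independent copies of $Z_v$ \cite{Ke}. In particular $\mathcal R_v$ has asymptotic density $1-v$.

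Discard the $o_P(K)$ indices $k\le K$ with $\xi_{k-1}<a$. Since $\Gamma_K$ and $\Xi_K$ are $O_P(K)$, \eqref{sup} shows that, uniformly over the other indices,
\[
m(T_k-T_{k-1})=\sigma_{k-1,k}\wedge m(1/\mu)+o_P(1).
\]
Take $\delta>0$ small. With probability tending to $1$, among the remaining indices, the set of cuts $\{k:T_k-T_{k-1}>r\}$ contains $\mathcal R_{w+\delta}$ and is contained in $\mathcal R_{w-\delta}$. As $\delta$ is arbitrary, the set of cuts differs from $\mathcal R_w\cap[2,K]$ by $o_P(K)$ elements. This gives (i). Adding or removing one cut changes the number of blocks of size $b$ by at most $2$, so (ii) follows from the law of large numbers.

For (iii), let $Y$ be the number of links of delay at most $r$ among the first $K$ events. There are $K-Y$ families. The compensator of the count of these links, at time $T_K$, is
\[
\tilde Y=\sum_{i<K}\xi_i\,m\big(r\wedge(T_K-T_i)\big),
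\]
and $E(Y-\tilde Y)^2=E(Y)\le K$. The indices with $T_K-T_i<r$ belong to the last burst. That burst has $o_P(K)$ events, since the cuts have positive density in $((1-\delta)K,K]$ for each $\delta>0$. Hence $\tilde Y=wK+o_P(K)$, and the same holds for $Y$.

By (i), the numbers of families and of bursts therefore differ by $o_P(K)$. Each family lies within one burst, so only $o_P(K)$ bursts contain more than one family. Finally, by (i) and (ii), the bursts of size at most $b$ cover a fraction of the events that tends to $(1-w)E(Z_w1_{\{Z_w\le b\}})$. This is close to $1$ for large $b$. The exceptional bursts thus cover $o_P(K)$ events. \hfill$\square$

\section{Proof of Theorem \ref{th:crit}}
\label{app:crit}

\emph{Rescaled inequalities.} This paragraph and the next are also used in Appendix \ref{app:cross}. Let $\eta=\eps$ here and $\eta=a$ there, and put $\alpha=a/\eta$. By Skorokhod's representation theorem, we may assume that, for each realization, $(\Gamma_{k(\cdot)}-\Xi_{k(\cdot)})/(K\eta)\to B$ in the $J_1$ topology and $\Xi_{k(x)}/K\to x$ locally uniformly. We argue with one realization fixed.

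Let $k$ be any indices with $k/K\to x>0$, and set
\[
x_K=\frac{\Xi_k}K,\qquad \theta_K=\frac{m(T_k)-1}\eta,\qquad z_K=\frac{\mu T_k}{K\eta},\qquad
S_K(\theta)=\max_{1\le j\le k}\Big(\frac{\Gamma_j-\Xi_j}{K\eta}-\theta\,\frac{\Xi_j}K\Big).
\]
On $[\Xi_i/K,\Xi_{i+1}/K)$, $1\le i<k$, define $f_K=(m(T_k-T_i)-1)/\eta$ and $\sigma_K=(\sigma_{ik}-1)/\eta$. Both functions are non-increasing, and $f_K\le\theta_K$. Inequality \eqref{L2} becomes
\begin{equation}
\label{R1}
\int_0^{x_K}(f_K-\sigma_K\wedge\theta_K)^2\le Q_K:=\frac{\pi^2}6\alpha^2x_K+\alpha z_K .
\end{equation}
The sequence $G_j$ of Appendix \ref{app:main} is the least concave majorant with slopes at most $M_0$. After centering, rescaling and linear interpolation, it becomes $g_K(y)=\inf_{\theta\le\theta_K}(S_K(\theta)+\theta y)$. The sequence $H_j\ge0$ becomes
\[
z_K+\int_0^yf_K-g_K(y)=-\int_y^{x_K}(f_K-\sigma_K\wedge\theta_K).
\]
The Cauchy--Schwarz inequality gives
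\begin{equation}
\label{R2}
0\le z_K+\int_0^yf_K-g_K(y)\le\sqrt{(x_K-y)Q_K},\qquad 0\le y\le x_K .
\end{equation}
As $S_K$ is non-increasing, the case $y=0$ reads
\begin{equation}
\label{R3}
0\le z_K-S_K(\theta_K)\le\sqrt{x_KQ_K}.
\end{equation}

Since $B$ has no upward jumps, the convex functions $S_K$ converge to $S_x$, pointwise and hence locally uniformly. For $0<y<x$, the terms $j=1$ and $j=k$ show that $S_K(\theta)+\theta y\to\infty$ as $|\theta|\to\infty$, uniformly for large $K$. So the majorants $\inf_\theta(S_K(\theta)+\theta y)$ converge on $(0,x)$. By concavity, $\sigma_K(y)\to\sigma(y,x)$ wherever the limiting majorant is differentiable.

\emph{Proof of the theorem.} Here $\alpha\to0$. For each fixed $y\ge0$, scaling and Blumenthal's zero-one law give
\[
\limsup_{h\downarrow0}\frac{B(y+h)-B(y)}h=\infty\quad\text{almost surely.}
\]
Hence $S_x(\theta)>0$ for all real $\theta$. Also, a fixed $y\in(0,x)$ is almost surely not a point where the majorant touches $B$, so the majorant is differentiable there.

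Let $\theta_K^*=(m(K\eps/\mu)-1)/\eps$. Since $T_k=z_KK\eps/\mu$, (H) gives
\begin{equation}
\label{cap}
|\theta_K-\theta_K^*|\le\alpha|\log z_K| .
\end{equation}
When $z_K\ge1$ we have $\theta_K\ge\theta_K^*$, which is bounded below. So \eqref{R3} shows that $z_K$ is bounded, and $Q_K\to0$.

Along any subsequence where $\theta_K$ is bounded above, \eqref{R3} also keeps $z_K$ away from $0$, and \eqref{cap} gives $\theta_K-\theta_K^*\to0$. If $\theta_*=\infty$, there can be no such subsequence. If $\theta_*<\infty$, the whole sequence is bounded above, because $\theta_K\le\theta_K^*+\alpha\max(0,\log z_K)$. In both cases $\theta_K\to\theta_*$, and \eqref{R3} gives $z_K\to S_x(\theta_*)$.

By \eqref{R1}, $f_K\to\sigma(\cdot,x)\wedge\theta_*$ in measure. These functions are monotone, so $f_K(y_K)\to\sigma(y,x)\wedge\theta_*$ whenever $y_K$ tends to a continuity point $y$ of the limit. We take $k=k(x)$ and $y_K=\Xi_{k(y)}/K$. \hfill$\square$

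\section{Proof of Theorem \ref{th:cross}}
\label{app:cross}
We use the notation of Appendix \ref{app:crit}, with $\eta=a$ and $\alpha=1$. By (H), $|\ell_a(s)-\ell_a(s')|\le|\log(s/s')|$, and $\ell$ satisfies the same bound. With the convention $\ell(0)=-\infty$, it follows that $\ell_a(s_a)\to\ell(s)$ whenever $s_a\to s\in[0,\infty)$.

\emph{Part (i), compactness.} Let $k/K\to x>0$ and $\nu_a=\mu t_*/(Ka)$. Then $T_k/t_*=z_K/\nu_a$ and $\theta_K=\ell_a(z_K/\nu_a)$. When $z_K\ge1$, $\theta_K$ is bounded below, so \eqref{R3} shows that $z_K$ is bounded. If $z_K\to0$ along a subsequence, then $\theta_K\to-\infty$ and $S_K(\theta_K)\to\infty$, which contradicts \eqref{R3}. Thus $T_k/t_*$ stays in a compact subset of $(0,\infty)$.

By Helly's theorem, any subsequence has a further one along which $T_{k(\cdot)}/t_*$ converges to a non-decreasing function $\tau>0$ at its continuity points.

\emph{Part (i), the equation.} Along this subsequence, suppose that $k/K\to x$ and $T_k/t_*\to t$. Then $\theta_K\to\ell(t)$, and $f_K(y)\to\ell(t-\tau(y))$ for almost every $y<x$. For $0<y<x$,
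\[
g_K(y)\to g(y):=\inf_{\theta\le\ell(t)}\big(S_x(\theta)+\theta y\big).
\]
The functions $f_K$ are non-increasing and bounded above. By \eqref{R2}, their integrals over $[0,y']$ are bounded below for each $y'<x$. So they are uniformly bounded on $[0,y]$ for each $y<x$. Bounded convergence in \eqref{R2} gives
\begin{equation}
\label{lim}
0\le\nu t+\int_0^y\ell(t-\tau(s))\,ds-g(y)\le\sqrt{(x-y)(\pi^2x/6+\nu t)} .
\end{equation}
By \eqref{R3}, this also holds for $y=0$, with $g(0)=S_x(\ell(t))$.

We have $g(y)\ge B(x-)-\ell(t)(x-y)$. Moreover $S_x(\theta)+\theta x\to B(x-)$ as $\theta\to-\infty$. Hence $g(y)\to B(x-)$ as $y\uparrow x$. The integrand in \eqref{lim} is bounded above, so we obtain, with an absolutely convergent integral,
\[
\nu t+\int_0^x\ell(t-\tau(s))\,ds=B(x-).
\]
The left side is strictly increasing in $t$. By a diagonal choice of $k$, both $\tau(x-)$ and $\tau(x+)$ are possible values of $t$. They are therefore equal, so $\tau$ is continuous on $(0,\infty)$ and solves \eqref{volterra}. It is strictly increasing because $\ell(0)=-\infty$.

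If $\tau(0+)$ were positive, $S_x(\ell(\tau(x)))$ would tend to $0$ with $x$. Then \eqref{lim} at $y=0$ would give $\nu\tau(0+)=0$. Thus $\tau(0+)=0$.

\emph{Part (i), uniqueness.} Let $\tau$ and $\tilde\tau$ be two solutions, with $\tau(x_0)>\tilde\tau(x_0)$. Let $x>0$ maximize $\tau-\tilde\tau$ over $[0,x_0]$. Then $\tau(x)>\tilde\tau(x)$, and $\tau(x)-\tau(y)\ge\tilde\tau(x)-\tilde\tau(y)$ for all $y<x$. The left side of \eqref{volterra} at $x$ is strictly larger for $\tau$ than for $\tilde\tau$, which is impossible.

All subsequential limits thus coincide. The convergence is locally uniform because the functions are monotone and the limit is continuous.

\emph{Part (ii), comparison.} For $v>0$, let $T'$ be the process built from the same kernel, clock and marks, with baseline $\mu'=vKa/t_*$. Eventually $\mu'\ge\mu$. By (i), $T'_{k(\cdot)}/t_*\to\tau^v$.

We use a monotone coupling of the type studied in \cite{KS}. The gap $h=T_{j+1}-T_j$ solves
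\[
\mu h+\sum_{i\le j}\xi_i\big[m(T_j-T_i+h)-m(T_j-T_i)\big]=E_{j+1}.
\]
As $\phi$ is non-increasing, the left side increases when $\mu$ increases and when the earlier gaps decrease. By induction, each gap of $T'$ is at most the corresponding gap of $T$. Denote by $f'_K$ and $z'_K$ the quantities attached to $T'$. Subtracting the two versions of \eqref{clock} gives
\begin{equation}
\label{comp}
f_K\ge f_K',\qquad \int_0^{x_K}(f_K-f_K')=z_K'-z_K\le z_K'\to v\tau^v(x).
\end{equation}
The same comparison between two values of $v$ shows that $\Delta^v(y,x):=\tau^v(x)-\tau^v(y)$ increases as $v\downarrow0$, for $0\le y<x$.

\emph{Part (ii), the limit $v\downarrow0$.} Apply \eqref{lim} to $\tau^v$ with $v\le1$. Since $\tau^v(x)\ge\tau^1(x)$, the quantity $g(y)$ is bounded above uniformly in $v$. Taking $y=0$ shows that $v\tau^v(x)$ is bounded. Taking $y>0$ then bounds
\[
y\log\Delta^v(y,x)\le\int_0^y\log\Delta^v(s,x)\,ds
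\]
from above. So $\Delta^v(y,x)$ increases to a finite positive limit $\Delta^0(y,x)=\tau^0(x)-\tau^0(y)$, for $0<y<x$.

Let $z>0$ be a limit point of $v\tau^v(x)$. Along the corresponding sequence, $\log\tau^v(x)\to\infty$, so $g(0)\to0$. Then \eqref{lim} gives $z^2\le x(\pi^2x/6+z)$, and hence $z\le2x$. But $\limsup_{v\downarrow0}v\tau^v(x)$ does not depend on $x>0$, because the increments $\Delta^v(y,x)$ are bounded. Letting $x\downarrow0$ shows that $v\tau^v(x)\to0$ for every $x$.

Monotone convergence in \eqref{volterra} now proves that $\tau^0$ is a solution with $\nu=0$, and that
\begin{equation}
\label{gap}
\int_0^x\log\frac{\Delta^0(y,x)}{\Delta^v(y,x)}\,dy=v\tau^v(x).
\end{equation}
Let $x\downarrow x_0>0$ in \eqref{gap}. By Fatou's lemma and the bound $\Delta^v(y,x_0)\le\tau^0(x_0-)-\tau^0(y)$,
\[
\int_0^{x_0}\log\frac{\tau^0(x_0+)-\tau^0(y)}{\tau^0(x_0-)-\tau^0(y)}\,dy\le v\tau^v(x_0).
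\]
The right side tends to $0$ with $v$, so $\tau^0$ is continuous.

\emph{Part (ii), convergence.} For $y<x$, the proof of (i) shows that $f_K'\to\log\Delta^v(\cdot,x)$ in $L^1[0,y]$. By \eqref{comp} and \eqref{gap},
\[
\limsup\int_0^y\big|f_K-\log\Delta^0(\cdot,x)\big|\le2v\tau^v(x),\qquad \limsup z_K\le v\tau^v(x).
\]
Letting $v\downarrow0$, both upper limits vanish. By monotonicity and continuity, $f_K\to\log\Delta^0(\cdot,x)$ locally uniformly on $(0,x)$. Since $\ell_a\to\log$, this means that $(T_{k(x)}-T_{k(y)})/t_*\to\Delta^0(y,x)$, as required.

If $B=0$, uniqueness in (i) gives $\tau^v(cx)=\tau^{v/c}(x)$ for all $c>0$. Hence $\Delta^0(cy,cx)=\Delta^0(y,x)$, and so $\tau^0(x)=c_0\log x$ for some $c_0>0$. Since $\int_0^1\log\log(1/y)\,dy=-\gamma$, equation \eqref{volterra} forces $c_0=e^\gamma$.

\emph{Part (iii).} Let $\tau=\tau^\nu$, and let $\Pi$ be the image by $\tau$ of Lebesgue measure on a compact interval $I\subset(0,\infty)$. It has no atom because $\tau$ is strictly increasing. Fix $x$ in the interior of $I$. Subtracting \eqref{volterra} at $x-h$ from \eqref{volterra} at $x$ gives
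\[
B(x-)-B((x-h)-)\ge\int_{x-h}^x\ell\big(\tau(x)-\tau(y)\big)\,dy .
\]
Suppose that, for some $s>0$, we had $\Pi([\tau(x)-r,\tau(x)+r])\le r^s$ for all small $r$. Then $\tau(x)-\tau(y)\ge(x-y)^{1/s}$ for $y<x$ close to $x$. Since $\ell(r)\ge\ell(1)+\log r$ for $r\le1$, the right side above would be at least $-O(h\log(1/h))$.

However, by scaling and Blumenthal's law for the time-reversed process, the left side is almost surely below $-h^{1/\beta}$ along a sequence $h\downarrow0$. As $\beta>1$, this is a contradiction.

By Fubini's theorem, almost surely, $\Pi$-almost every $t$ satisfies $\limsup_{r\downarrow0}r^{-s}\Pi([t-r,t+r])\ge1$ for all $s>0$. The set of such $t$ has finite $s$-dimensional Hausdorff measure for every $s>0$ \cite[Proposition 4.9]{Fa}, so its dimension is zero. A countable union over the intervals $I$ completes the proof. \hfill$\square$

\end{document}
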